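# Full-Rate Complex DNA Synthesis under Row Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complex DNA synthesis, each cycle offers $w$ of the $q$ nucleotides. In row-constrained synthesis, at most $\rho$ of the $n$ strands in a row may advance in a cycle. A row therefore stores at most $\rho\log_2q$ bits per cycle, and strands of length $L$ need at least $nL/\rho$ cycles. We combine the two models and study when these bounds are attained. For $w\ge2$ and $n\ge C\rho q/w$, where $C$ is an absolute constant, a fixed periodic synthesis sequence has rate exactly $\rho\log_2q$. With offline scheduling, it completes $n$ independent uniform strands in expected time $nL/\rho+O(1)$, where the additive term depends on $n$ but not on $L$. One redundant bit per row gives the same time in the worst case, by a nonexplicit code. For fixed $q$ and $w\ge2$, we determine the least row length that permits full rate, up to a factor $1+o(1)$ as $\rho\to\infty$. For $w=1$, full rate is impossible at every row length. We also characterize the periodic sequences that reach full rate in long rows. When $1<w<q$ and $w$ divides $q$, the sequence that is optimal without row constraints is not among them.

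## I. Introduction

Writing is the costly stage of DNA-based storage. A synthesis machine grows many strands at once while following a common synthesis sequence, and its running time is measured in cycles. Lenz et al. [3] determined how much information a cycle can write when it offers one nucleotide and the strands do not interfere.

Moav, Gabrys, and Yaakobi [1] introduced two further models. In *complex synthesis*, a cycle offers $w$ out of $q$ nucleotides. In the *array model*, motivated by optical and chemical coupling between sites, at most $\rho$ strands of each row advance in a cycle. They found the information rate of the first model. For the second, they asked how strands should be scheduled and encoded under a fixed synthesis sequence.

The results available for that question concern $w=\rho=1$ and two strands per row [2]. There the synthesis time exceeds the number of letters by a term linear in the strand length, even if the scheduler knows both strands in advance.

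In this work we show that this loss disappears once a cycle offers two nucleotides and the row is long enough. The required row length does not depend on the strand length. Say that a row has *full rate* if it stores $\rho\log_2q$ bits per cycle, and let $n^*(q,w,\rho)$ be the least row length for which this is possible. Our results are as follows.

1. **Optimal synthesis time (Theorem 2, Corollary 1).** Let $w\ge2$ and $n\ge C\rho q/w$, for an absolute constant $C$. Under a suitable periodic sequence, $n$ independent uniform strands of any length $L$ have expected optimal synthesis time between $nL/\rho$ and $nL/\rho+3n^8$. The row has full rate, and there is a code with at most one redundant bit that meets this time bound for every codeword.
2. **Which sequences work (Theorem 3).** A periodic sequence has full rate for some $n$ if and only if every nonempty proper set $A$ of nucleotides meets more than a fraction $|A|/q$ of its symbols. For $w=1$, no sequence has full rate, periodic or not.
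3. **The threshold (Theorem 4).** For fixed $2\le w\le q$ and $\rho\to\infty$,
$$n^*(q,w,\rho)=(\mu+o(1))\rho,\qquad \mu=\frac1q\sum_{v=1}^q\left\lceil \frac vw\right\rceil .$$
Also, $n^*=\Theta(\rho q/w)$ uniformly over all $2\le w\le q$ and $\rho\ge1$.

The number $\mu$ is the mean time per letter of a random strand synthesized alone. So when $\rho$ is large, every place in almost every cycle can be filled while the strands run, on average, at nearly their unconstrained speed.

**Table I.** The DNA alphabet, $q=4$.

| $w$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $n^*(4,w,\rho)$, as $\rho\to\infty$ | $\infty$ | $(3/2+o(1))\rho$ | $(5/4+o(1))\rho$ | $\rho$ |
| The sequence of [1] has full rate for some $n$ | no | no | yes | yes |

The main obstacle is that a long random strand contains long atypical stretches, such as runs of one nucleotide. If a fixed number of strands move in step, these stretches coincide at a positive fraction of the times. We show that a scheduler who sees the whole strands can keep them apart.

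Section II gives the definitions, the problems, and the earlier work. Section III constructs interleavings of random strands that are locally balanced everywhere except near the ends. Section IV turns them into schedules. Section V proves the upper bounds on the rate and locates the threshold.

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $\Sigma_q=\{0,\dots,q-1\}$ with $q\ge2$, and let $\Psi_{q,w}$ be the family of its $w$-element subsets, called *complex symbols*. A *synthesis sequence* is an infinite sequence $\mathbf s=(\psi_1,\psi_2,\dots)$ over $\Psi_{q,w}$. We call the elements of $\Sigma_q$ *characters*, and their occurrences in strands *letters*. *Random strands* are independent and uniform. We write $y=(1\pm\delta)z$ for $|y-z|\le\delta z$.

**Definition 1.** A *schedule* for $\mathbf x_1,\dots,\mathbf x_n\in\Sigma_q^*$ assigns a cycle to every letter so that:

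- the cycles increase strictly along each strand;
- a letter assigned to cycle $t$ belongs to $\psi_t$;
- every cycle receives at most $\rho$ letters.

The least number of cycles needed by a schedule is $T_{\mathbf s}(\mathbf x_1,\dots,\mathbf x_n)$.

Rows do not interact once $\mathbf s$ is fixed, so we consider a single row.

The *cyclic sequence* $\mathbf c$ has symbols $c_t=\{w(t-1),\dots,wt-1\}\bmod q$. It is called the periodic complex sequence in [1]. From any cycle of $\mathbf c$, the wait until a uniform character is next offered is distributed as $\lceil v/w\rceil$, with $v$ uniform on $\{1,\dots,q\}$. Its mean is $\mu$, and $\mu\ge q/(2w)$.

**Definition 2.** A sequence of period $P$ is *mixing* if, for every nonempty $A\subsetneq\Sigma_q$, more than $P|A|/q$ of the symbols $\psi_1,\dots,\psi_P$ meet $A$.

**Claim 1.** Suppose that all characters occur equally often in a period, and that the symbols form a connected hypergraph on $\Sigma_q$. Then the sequence is mixing. For $w<q$, the sequence $\mathbf c$ is mixing if and only if $w\nmid q$.

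*Proof.* We have $\sum_{t\le P}|\psi_t\cap A|=wP|A|/q$. Each term is at most $w$, and by connectivity some nonzero term is less than $w$. This proves the first assertion.

The symbols of $\mathbf c$ are the cyclic intervals of length $w$ that start at multiples of $\gcd(q,w)$, and they cover the characters evenly. They are connected if $\gcd(q,w)<w$. If $w\mid q$, the set $A=c_1$ violates Definition 2. ∎

**Example 1.** Let $q=4$, $w=2$, and $\rho=1$. The sequence $\mathbf c$ repeats $\{\mathsf A,\mathsf C\},\{\mathsf G,\mathsf T\}$ and is not mixing. The sequence $\mathbf s$ that repeats
$$\{\mathsf A,\mathsf C\},\{\mathsf G,\mathsf T\},\{\mathsf A,\mathsf G\},\{\mathsf C,\mathsf T\}$$
is mixing. For the strands $\mathsf{AA}$ and $\mathsf{GC}$, we have $T_{\mathbf s}=4$ and $T_{\mathbf c}=5$.

Besides Hall's theorem and the inequalities of Chernoff, Hoeffding, and Bernstein, we use two standard facts.

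- **Local lemma** [12]. Consider finitely many events, each determined by a set of independent variables. Suppose each has probability at most $p$ and shares variables with at most $\Delta$ others. If $ep(\Delta+1)\le1$, then with positive probability none occurs.
- **Expanders** [13]. There is an absolute integer $d$ such that, for every $M\ge2$, some graph on $M$ vertices has maximum degree at most $d$ and at least $\min(|U|,M-|U|)$ edges leaving each vertex set $U$.

### B. Problem Statement

**Definition 3.** Let $N_{n,\rho}(\mathbf s,\tau)$ be the number of $n$-tuples of words with $T_{\mathbf s}\le\tau$. The *information rates* of a row are
$$R_{n,\rho}(\mathbf s)=\limsup_{\tau\to\infty}\frac{\log_2N_{n,\rho}(\mathbf s,\tau)}{\tau},\qquad F(q,w,n,\rho)=\sup_{\mathbf s}R_{n,\rho}(\mathbf s).$$

Since $N_{n,\rho}(\mathbf s,\tau)\le(\tau+1)^nq^{\rho\tau}$, both rates are at most $\rho\log_2q$. Both are nondecreasing in $n$. Let $n^*(q,w,\rho)$ be the least $n$ with $F=\rho\log_2q$, or $\infty$ if there is none.

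**Problem 1.** Determine when strands of length $L$, either random or encoded, can be synthesized in essentially $nL/\rho$ cycles.

**Problem 2.** Determine $n^*(q,w,\rho)$, and identify the sequences that have full rate.

### C. Previous Work

Without row constraints, $\mathbf c$ maximizes the information rate, by [3] for $w=1$ and by [1] in general. The constant $1/\mu$ is the breakpoint $b$ in the formula for $f(q,w,\alpha)$ in [1].

The closest work is [2], which poses the expected-time and coding problems for $w=\rho=1$ and $\mathbf s=\mathbf c$, and studies $n=2$. It proves that the best expected time without look-ahead is asymptotically $(q+3)L/2$. For binary strands it gives a policy with one letter of look-ahead and expected time $7L/3+O(1)$, an offline lower bound of $2.03L-o(L)$, and a constant-redundancy code with time at most $8L/3+1$.

Our proofs draw on several earlier ideas.

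- Keeping rare defects of random sequences apart is the subject of Winkler's compatibility problem. The case of two sequences was solved by Gács [4], and later by Basu and Sly [5], using multiscale analysis. Lemma 1 is a many-sequence statement of this kind. It tolerates a bounded number of coincidences and does not imply their theorem.
- The proof of Lemma 1 is a second-moment argument over random paths, as in Kesten's argument for oriented percolation [6] and in [7]. Here the paths carry signed inclusion–exclusion weights.
- Repeated random delays, chosen by the local lemma, come from Leighton, Maggs, and Rao [8]. Expanders are a known tool for matching uneven supply to demand [9].
- The choice of scale in Lemma 7 is an energy-increment argument, as in the regularity lemma for words [10]. A related continuous phenomenon is the nondifferentiability of level curves of the Brownian sheet [11].

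## III. Balanced Interleavings

Fix a partition of $\Sigma_q$ into $M\ge2$ *classes*, where class $j$ holds a fraction $\pi_j\in[1/(2M),2/M]$ of the characters. A collection of $Q$ letters is *$\delta$-balanced* if it has $(1\pm\delta)\pi_jQ$ letters of class $j$, for every $j$. Our goal is to interleave $n$ random strands so that all stretches of about $n/4$ letters, away from the ends, are balanced.

### A. Keeping Bad Blocks Apart

Consider $G\ge2$ sequences, each made of $(2G-1)h$ blocks. A *timetable* has $\Theta=2Gh$ stages. In each stage, every sequence reads its next block or pauses. Sequence $i$ may pause in stage $t$ only if $t\equiv i\pmod G$, and it pauses exactly $h$ times.

**Lemma 1.** Suppose that the blocks are bad independently, each with probability $p\le1/(32G^3)$. Let $K\ge1$ be an integer. With probability at least $1-1/(4K^2)$, there is a timetable in which, in every stage $t\in[K,\Theta+1-K]$, all but at most 16 sequences read a good block.

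*Proof.* Let $y_{i,u}=1$ if block $u$ of sequence $i$ is bad, and $y_{i,u}=-p/(1-p)$ otherwise. These variables are independent, with mean zero and variance $\sigma^2=p/(1-p)\le1/(16G^3)$.

For $G-1$ variables, define
$$\varphi(y)=\sum_{|U|\le15}\ \prod_{i\in U}y_i\prod_{i\notin U}(1-y_i).$$
If at least 16 variables equal 1, then every term vanishes. The same sum over all $U$ is identically 1. Hence
$$\varphi(y)=1+\sum_{|S|\ge16}a_S\prod_{i\in S}y_i,\qquad |a_S|\le2^{|S|}.\tag{1}$$

Choose a random timetable, independently of the blocks, as follows. Each sequence has $2h$ opportunities to pause. It decides the first $h$ by independent fair coins. At opportunity $2h+1-j$ it makes the opposite decision to the one made at opportunity $j$. Let $u_i(t)$ be the number of blocks that sequence $i$ has read after stage $t$, and put
$$Z=\mathbb E_{\rm timetable}\prod_{t=K}^{\Theta+1-K}\varphi\big((y_{i,u_i(t)})_{i\not\equiv t}\big).$$
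If the required timetable does not exist, then $Z=0$. By Chebyshev's inequality, it suffices to show that $\|Z-1\|_2\le1/(2K)$.

Expand the product using (1). A nonconstant term is indexed by stages $t_1<\dots<t_r$ and sets $S_1,\dots,S_r$ of size at least 16. It equals $\prod_ja_{S_j}$ times
$$Y=\mathbb E_{\rm timetable}\prod_{j=1}^r\prod_{i\in S_j}y_{i,u_i(t_j)}.$$
A sequence $i\in S_j$ does not pause at $t_j$, so the variables in each product are distinct. Since $u_i$ is monotone, the product determines all the values $u_i(t_j)$ with $i\in S_j$. Distinct products are orthogonal. Therefore
$$\|Y\|_2^2\le\sigma^{2\sum_j|S_j|}\max_{(v_{ij})}\Pr\big[u_i(t_j)=v_{ij}\text{ for all }j\text{ and }i\in S_j\big].\tag{2}$$

Set $t_0=0$ and $t_{r+1}=\Theta+1$. Put $g_j=t_j-t_{j-1}$ if $t_j\le\Theta/2$, and $g_j=t_{j+1}-t_j$ otherwise. Any $g$ consecutive stages contain at least $\lfloor g/G\rfloor$ opportunities of each sequence. A sum of $k$ fair coins takes any given value with probability at most $(k+1)^{-1/2}$.

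Exposing the coins in order of time therefore bounds the probability in (2) by
$$\prod_{t_j\le\Theta/2}(G/g_j)^{|S_j|/2}.$$
The decisions in the second half are also independent of one another, and $u_i(\Theta)$ is fixed. Exposing them backwards bounds the same probability by the corresponding product over $t_j>\Theta/2$. Taking the geometric mean of the two bounds gives
$$\|Y\|_2\le\prod_{j}\sigma^{|S_j|}(G/g_j)^{|S_j|/8}\le\prod_j(\sigma G^{1/8})^{|S_j|}g_j^{-2}.$$

The sum over a single set $S_j$, including its coefficient, is at most
$$\sum_{k\ge16}(2\sigma G^{9/8})^k\le2^{-15}.$$
Within each half, the gaps determine the stages, and the outermost gap is at least $K$. Since $\sum_{g\ge K}g^{-2}\le2/K$, the nonempty choices in one half have total weight at most $K^{-1}\sum_{r\ge1}2^{-14r}\le1/(5K)$. The triangle inequality now gives
$$\|Z-1\|_2\le\Big(1+\frac1{5K}\Big)^2-1\le\frac1{2K}.\qquad∎$$

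Note that the bound does not depend on the number of stages.

### B. From Blocks to Letters

Write $n=\lambda M$, and fix $0<\varepsilon\le1/20$. Throughout this subsection $\lambda$ is large in terms of $\varepsilon$ only. Since $n\ge2\lambda$, so is $n$. Cut the strands into blocks of length $B=n^5$.

**Definition 4.** A block is *good* if both of the following hold.

- (G1) Any $\ell\ge n^{3/2}$ consecutive letters in it are $\varepsilon$-balanced.
- (G2) Any $\ell\le n^{1/4}$ consecutive letters in it include at most $\sqrt{\lambda\ell}$ of each class.

The letters of good blocks are called *good letters*.

**Lemma 2.** For large $\lambda$, a random block is bad with probability at most $1/(32n^3)$.

*Proof.* By the Chernoff and union bounds, (G1) fails with probability at most $2n^{11}e^{-\varepsilon^2\sqrt n/6}$.

Condition (G2) can fail only for $\lambda<\ell\le n^{1/4}$. In that case $\ell\pi_j\le2\ell\lambda/n\le2n^{-1/2}$, and a failure requires more than $\lambda$ letters of one class. So (G2) fails with probability at most $n^7(2n^{-1/2})^\lambda$. ∎

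A *timing* assigns real times to letters. It has *spacing* $\gamma$ if the times increase by at least $\gamma$ from each letter of a strand to the next. It is *$(D,\beta)$-regular* on a bounded interval $J$ if every interval $I\subseteq J$ of length at least $D$ contains $(1\pm\beta)\pi_jn|I|$ good letters of class $j$, for every $j$.

The next lemma passes from regularity at one scale to regularity at a much smaller one. Let $X=16/\varepsilon$.

**Lemma 3.** Let $\lambda$ be large, $2\le x\le n^{1/35}$, and $D=x^{70}$. Suppose that either $a=x^6$, or $x\le X^{10}$ and $a=1/(10x)$. Consider a timing with spacing $\gamma\ge3/4$ that is $(D,\beta)$-regular on $J$, where $\beta\le1$. Let $J'$ be $J$ shortened by $3D^2$ at each end.

Then the letters can be delayed, each by at most $D^2$, so that the new timing has spacing $(1-1/D)\gamma$ and is $(xa,\beta+8/x)$-regular on $J'$.

*Proof.* For each strand $i$, choose independent uniform values in $[0,D^2]$ at the multiples of $D^5$, and let $f_i$ interpolate them linearly. Move a letter of strand $i$ from time $t$ to $t+f_i(t)$. The slopes of $f_i$ are at most $D^{-3}$ in absolute value. This gives the stated spacing, which is at least $1/2$.

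Partition the line into half-open cells of length $a$. Fix a class $j$ and a cell $I$ that meets $J'$. Let $V$ count the good letters of class $j$ that land in $I$, and put $\nu=\pi_jna\ge\lambda a/2$.

*The mean of $V$.* Only letters from $I^*=I-[0,D^2]\subseteq J$ can land in $I$. Fix $t^*\in I^*$. On $I^*$ we have $|f_i(t)-f_i(t^*)|\le2/D$. Let $I^-$ and $I^+$ be $I$ shortened and lengthened by $2/D$ at each end. Then $V$ lies between the counts obtained for $I^-$ and $I^+$ under the constant delays $f_i(t^*)$.

The law of $f_i(t^*)$ is the same for all $i$. Condition on whichever of its two interpolation values has the smaller weight. This shows that the law is a mixture of uniform laws on intervals $\Lambda\subseteq[0,D^2]$ of length at least $D^2/2\ge D$. For a delay uniform on $\Lambda$, the expected count in $I^\pm$ is
$$\frac1{|\Lambda|}\int_{I^\pm}\#\{\text{good letters of class }j\text{ in }z-\Lambda\}\,dz,$$
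which has relative error at most $\beta$ from $\pi_jn|I^\pm|$. Since $4/(Da)\le1/(2x)$, we obtain $\mathbb EV=(1\pm(\beta+1/x))\nu$.

*Concentration.* The strands contribute independently to $V$. At most $2a+1\le n^{1/4}$ consecutive letters of a strand land in $I$, and they come from at most two blocks. By (G2), each strand contributes at most $b=2\sqrt{\lambda(2a+1)}$. Thus $\operatorname{Var}V\le3b\nu$, and Bernstein's inequality gives
$$\Pr\Big[|V-\mathbb EV|>\frac\nu x\Big]\le2\exp\Big(-\frac{\nu}{7x^2b}\Big)\le2\exp\Big(-\frac{a\sqrt\lambda}{28x^2\sqrt{2a+1}}\Big).\tag{3}$$

*Dependence.* By regularity, $I^*$ holds at most $8\lambda D^2$ good letters of class $j$. So the event in (3) involves at most $16\lambda D^2$ interpolation values. Each value affects at most $5D^5$ letters. Each letter has one class and lies in $I^*$ for at most $D^3$ cells $I$. Hence the event shares variables with at most $80\lambda x^{700}$ others.

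If $a=x^6$, the bound (3) is at most $2e^{-x\sqrt\lambda/56}$. In the other case it is at most $2e^{-\sqrt\lambda/(560x^3)}$, and $x\le X^{10}$. In both cases the local lemma applies for large $\lambda$, uniformly in $x$. It gives delays for which every such count $V$ equals $(1\pm(\beta+2/x))\nu$.

An interval in $J'$ of length $\ell\ge xa$ contains at least $\ell/a-2$ cells and meets at most $\ell/a+2$. Its relative error is therefore at most $\beta+8/x$. ∎

**Theorem 1.** For every $0<\delta<1$ there is $\lambda_0(\delta)$ with the following property. Let $n\ge\lambda_0(\delta)M$, and let $L,K\ge1$ be integers. With probability at least $1-1/(4K^2)$, $n$ random strands of length $L$ have an interleaving such that, after at most $3n^7K$ letters are removed from each end, any $Q$ consecutive letters with $n/8\le Q\le n/4$ are $\delta$-balanced and come from distinct strands.

*Proof.* Put $\varepsilon=\delta/20$. We may assume $L>6n^6K$, since otherwise all letters can be removed.

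Let $h=\lfloor L/((2n-1)B)\rfloor$. By Lemma 2, we may apply Lemma 1 with $G=n$ to the first $(2n-1)h$ blocks of each strand. Suppose that the timetable exists. Give the letters of a block read in stage $t$ the times $(t-1)B+1,\dots,tB$. This timing has spacing 1.

Let $J_0=((K-1)B,(\Theta+1-K)B]$. Take an interval in $J_0$ of length at least $n^2$, and split it at the stage boundaries. In each piece, at least $n-16$ strands read good blocks. Condition (G1) applies to all pieces except possibly two short ones at the ends. It also bounds the number of good letters of class $j$ in a short piece by $O(\pi_jn^{5/2})$. The relative error is thus $\varepsilon+O(n^{-1/2})$, so the timing is $(n^2,2\varepsilon)$-regular on $J_0$.

Start from $x=n^{1/35}\ge X$. While $x\ge X^{10}$, apply Lemma 3 with $a=x^6$ and replace $x$ by $x^{1/10}$. Then apply it once more with $a=1/(10x)$. Over all steps,
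$$\sum 8/x\le\varepsilon,\qquad\sum1/D\le1/4,\qquad\sum D^2\le2n^4.$$
The final timing therefore has spacing $3/4$, and no letter has been delayed by more than $2n^4$. It is $(1/10,3\varepsilon)$-regular on the interval $J$ obtained by shortening $J_0$ by $6n^4$ at each end.

The letters in a subinterval of $J$ of length at most 1 come from at most two stages. At most $2\cdot16\cdot3$ of them are not good, and this is at most $\varepsilon\pi_jn/10$ for large $\lambda$. Hence
$$\text{every }I\subseteq J\text{ with }\tfrac1{10}\le|I|\le1\text{ has }(1\pm4\varepsilon)\pi_jn|I|\text{ letters of class }j.\tag{4}$$

Order the letters by time, breaking ties arbitrarily, and append the unused suffixes of the strands. Remove every letter that does not have a time in $J$. This removes at most $n(K+1)B$ letters from the start and at most $nKB+2n^2B$ from the end. Both numbers are at most $3n^7K$.

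Consider $Q$ consecutive remaining letters, with first and last times $t$ and $t'$. They include all letters with times in $(t,t')$, and their times lie in $[t,t']$. Since $n/8\le Q\le n/4$, statement (4) forces $1/10\le t'-t<1/3$. The spacing then shows that their strands are distinct. Applying (4) to each class and to the total shows that they are $10\varepsilon$-balanced. ∎

## IV. Optimal Synthesis Time

We now address Problem 1. It remains to find a period that can absorb any balanced collection of letters exactly.

**Definition 5.** A sequence of period $P$ is *$\delta$-flexible*, for a given partition into classes, if the following holds for every integer $h\ge1$. Any $\delta$-balanced collection of $hP$ letters can be distributed among the positions $1,\dots,P$ so that position $t$ receives exactly $h$ letters, all from $\psi_t$.

**Lemma 4.** Let $\mathbf s$ be mixing with period $P$, and put $\delta=1/(4qP)$. Let $r_1,\dots,r_P$ be integers with sum $Q$ and $r_t\ge(1-\delta)Q/P$. Take $Q$ letters in which no character occurs more than $(1+\delta)Q/q$ times. Then they can be distributed so that position $t$ receives $r_t$ letters from $\psi_t$.

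In particular, $\mathbf s$ is $\delta$-flexible for the partition into single characters.

*Proof.* Give position $t$ exactly $r_t$ places. By integrality, a nonempty $A\subsetneq\Sigma_q$ meets at least $(P|A|+1)/q$ symbols of the period. The number of places available to its letters is therefore at least
$$(1-\delta)\frac Qq\Big(|A|+\frac1P\Big)\ge(1+\delta)\frac Qq|A|.$$
For $A=\Sigma_q$, all $Q$ places are available. Hall's theorem applies. ∎

To handle rows of length $O(q/w)$, we need a tolerance that does not depend on the alphabet.

**Lemma 5.** Let $2\le w\le q$. There are a partition into $M\le4q/w$ classes, as in Section III, and a $1/(6d)$-flexible sequence over $\Psi_{q,w}$ of period $P\le12dM$.

*Proof.* Let $M=\lceil q/\lfloor w/2\rfloor\rceil$, and make the class sizes as equal as possible. Then $2\le M\le4q/w$ and $1/(2M)\le\pi_j\le2/M$. Any two classes fit together in a complex symbol.

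Take an expander on the classes and replace each edge by 12 parallel edges. Let $v_j=\lfloor12dM\pi_j\rfloor\ge6d$. Add loops at $j$ until the number of its loops, plus half the number of its other edges, equals $v_j$. The total number of edges is $P=\sum_jv_j$. It satisfies $12dM-M<P\le12dM$, and so $|v_j-\pi_jP|\le2$.

For each edge, choose a complex symbol that contains the classes at its ends. These symbols, in any order, form the period.

Suppose that a $1/(6d)$-balanced collection of $hP$ letters has $hy_j$ letters of class $j$. Since $\pi_jP\le24d$, we have $|y_j-v_j|\le6$. Also $\sum_j(y_j-v_j)=0$. Hence every set $U$ of classes satisfies
$$\sum_{j\in U}y_j\le\sum_{j\in U}v_j+6\min(|U|,M-|U|)\le\sum_{j\in U}v_j+\tfrac12\#\{\text{edges leaving }U\}.$$
The right side is the number of edges that meet $U$. Hall's theorem, with $h$ places per edge, completes the proof. ∎

**Lemma 6.** Let $\mathbf s$ have period $P$ and be $\delta$-flexible for a partition into $M$ classes. If $n\ge\max\{\lambda_0(\delta)M,4\rho P\}$, then for $n$ random strands of length $L$ and every integer $K\ge1$,
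$$\Pr\big[T_{\mathbf s}>nL/\rho+2n^8K\big]\le1/(4K^2).$$
Consequently, $R_{n,\rho}(\mathbf s)=\rho\log_2q$.

*Proof.* Let $r=\lfloor n/(4\rho P)\rfloor$ and $Q=r\rho P\in[n/8,n/4]$. Take the interleaving of Theorem 1, and cut its central part into batches of $Q$ letters. We process the interleaving from left to right.

A batch is given $r$ periods. By flexibility, its letters can be distributed with $r\rho$ letters at each position. Split each position's letters evenly among the $r$ periods. Every cycle then receives $\rho$ letters. The order within a batch does not matter, because its letters come from distinct strands.

At most $6n^7K+n$ letters lie outside the batches. Flexibility implies that every character occurs in the period, so each of these letters can be given a period of its own. This adds at most $P(6n^7K+n)\le2n^8K$ cycles.

For the rate, take $K=1$. At least $\frac34q^{nL}$ tuples finish within $nL/\rho+2n^8$ cycles. Now let $L\to\infty$. ∎

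**Theorem 2.** There is an absolute constant $C$ with the following property. For all $2\le w\le q$, there is a sequence $\mathbf s$ over $\Psi_{q,w}$, of period at most $Cq/w$, such that for all $\rho\ge1$, $n\ge C\rho q/w$, and $L\ge1$, the synthesis time of $n$ random strands of length $L$ satisfies
$$\frac{nL}\rho\le\mathbb E\,T_{\mathbf s}\le\frac{nL}\rho+3n^8.$$
Moreover, $R_{n,\rho}(\mathbf s)=F(q,w,n,\rho)=\rho\log_2q$.

*Proof.* Combine Lemmas 5 and 6, with $C=\max\{4\lambda_0(1/(6d)),192d\}$. The expected excess over $nL/\rho$ is at most $2n^8\big(1+\sum_{K\ge1}1/(4K^2)\big)\le3n^8$. The lower bound holds for every schedule. ∎

**Corollary 1.** Under the assumptions of Theorem 2, there is a code $\mathcal C\subseteq(\Sigma_q^L)^n$ with less than one bit of redundancy such that any array whose rows belong to $\mathcal C$ can be synthesized in $nL/\rho+2n^8$ cycles, whatever the number of rows.

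*Proof.* Let $\mathcal C$ consist of the tuples that meet this bound. By Lemma 6, $|\mathcal C|\ge\frac34q^{nL}$. ∎

## V. Information Rate

We turn to Problem 2. We first determine which periodic sequences can have full rate, and then the row length that is needed.

### A. Sequences of Full Rate

Suppose that a set $A$ is offered just often enough to cover its share of the letters. Then a schedule of full rate has almost no freedom in when it uses $A$. The next lemma shows that this always costs rate.

**Lemma 7.** For all $q,n,\rho$ there are $\varepsilon,\varepsilon'>0$ and an integer $\tau_0$ such that the following holds for all sufficiently large multiples $\tau$ of $\tau_0$ and every $\mathbf s$. If some nonempty $A\subsetneq\Sigma_q$ meets at most $(|A|/q+\varepsilon)\tau$ of $\psi_1,\dots,\psi_\tau$, then
$$N_{n,\rho}(\mathbf s,\tau)\le q^{(\rho-\varepsilon')\tau}.$$

*Proof.* We will choose a small $\kappa>0$ and then a large integer $H$, both depending only on $n$ and $q$. Set $\tau_0=H^{H^2+1}$ and $\varepsilon=1/(40\rho\tau_0)$.

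Take $n$ random strands of length $\tau$. Let $\mathcal E$ be the event that they have prefixes, of total length at least $(\rho-\varepsilon)\tau$, that can be synthesized in $\tau$ cycles. Counting each vector of lengths separately gives
$$N_{n,\rho}(\mathbf s,\tau)\le(\tau+1)^n\big(q^{(\rho-\varepsilon)\tau}+q^{\rho\tau}\Pr[\mathcal E]\big).$$
It suffices to show that $\Pr[\mathcal E]$ is exponentially small in $\tau$.

Let $\alpha=|A|/q$. For a set $I$ of letters, let $S(I)$ be the number of its letters in $A$, minus $\alpha|I|$. By Hoeffding's inequality, except with exponentially small probability, every prefix of every strand has $|S|\le\varepsilon\tau/n$. Assume this, and fix a schedule that witnesses $\mathcal E$.

*Most cycles are determined.* Let $\chi_t=1$ if $\psi_t$ meets $A$, and $\chi_t=0$ otherwise. Suppose that cycle $t$ receives $r_t\le\rho$ letters, of which $a_t\le\rho\chi_t$ lie in $A$. Then
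$$\sum_t(\rho-r_t)\le\varepsilon\tau,\qquad\sum_t(\rho\chi_t-a_t)\le\rho(\alpha+\varepsilon)\tau-\alpha(\rho-\varepsilon)\tau+\varepsilon\tau\le(\rho+2)\varepsilon\tau.$$
So all but at most $4\rho\varepsilon\tau$ cycles satisfy both $r_t=\rho$ and $a_t=\rho\chi_t$. Call these cycles *exact*.

*At some scale the schedule has a short description.* For $k\ge1$, divide time into windows of length $H^k$. Let $v^{(k)}(i,t)\in[0,1]$ be the average speed of strand $i$ in the window containing $t$. Let $E_k$ be the mean of its square over all $(i,t)$. Then $E_k-E_{k+1}$ is the mean of $(v^{(k)}-v^{(k+1)})^2$. Hence, for some $k\le H^2$, the mean of $|v^{(k)}-v^{(k+1)}|$ is at most $1/H$.

Fix such a $k$, and put $\ell=H^k$ and $W=\tau/\ell$. Cut each strand into cells of $\ell/H$ letters. Let $z_{ij}$ be the number of cells of strand $i$ completed by the end of window $j$, with $z_{i0}=0$.

The vector of the $nW$ increments $z_{ij}-z_{i,j-1}$ is within $\ell^1$-distance $3nW$ of the vector with entries $\lfloor Hv^{(k+1)}\rfloor$. The latter vector has at most $(H+1)^{nW/H}\le2^{nW}$ possible values. Their difference has at most $2^{nW}\binom{4nW}{nW}\le32^{nW}$ possible values. Thus $z$ belongs to a fixed family of at most $64^{nW}$ arrays, each nondecreasing in $j$.

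The *core* of window $j$ consists of the cells numbered $z_{i,j-1}+2,\dots,z_{ij}$ in each strand $i$. The cores are disjoint and are determined by $z$. The letters synthesized in the window form its core together with at most $2n$ *fragments*, each an interval inside one cell. All fragments are disjoint.

*Few fragments matter.* Call an interval inside a cell *rough* if $|S|>\kappa\sqrt\ell/(2n)$. By Hoeffding's maximal inequality, a cell contains a rough interval with probability at most $\theta=2e^{-\kappa^2H/(8n^2)}$.

Let $V$ be the largest number of disjoint rough intervals in a cell. Scan the cell, and restart whenever a rough interval is completed. This shows that $\Pr[V\ge r]\le\theta^r$, so $\mathbb Ee^V\le1+6\theta$ for large $H$. There are $nHW$ independent cells. The probability that there are at least $2W/5$ disjoint rough intervals is therefore at most
$$e^{6\theta nHW-2W/5}\le e^{-W/5},$$
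again for large $H$.

*The cores are unlikely to fit.* At most $4\rho\varepsilon\tau\le W/10$ windows contain a cycle that is not exact. Outside the event just bounded, at least $W/2$ windows have only exact cycles and no rough fragment. If $H\ge4n$, the core of such a window has at least $\ell/2$ letters, and
$$\Big|S(\text{core})-\rho\sum_{t\text{ in the window}}(\chi_t-\alpha)\Big|\le\kappa\sqrt\ell.\tag{5}$$

For a fixed $z$, the events (5) are independent. A binomial variable with parameter $\alpha$ and at least $\ell/2$ trials takes each value with probability $O(\sqrt{q/\ell})$. So for $H\ge\kappa^{-2}$, a core of this size satisfies (5) with probability at most $C_1\kappa\sqrt q$, where $C_1$ is absolute. A union bound over $z$ and the set of windows gives
$$64^{nW}2^W(C_1\kappa\sqrt q)^{W/2}\le e^{-W}$$
for small $\kappa$.

There are $H^2$ choices of $k$, and $W\ge\tau/\tau_0$ for each. Summing the bounds completes the proof. ∎

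**Theorem 3.** Fix $q\ge2$ and $\rho\ge1$.

1. A periodic sequence has full rate for some $n$ if and only if it is mixing.
2. For every $n$, $F(q,1,n,\rho)<\rho\log_2q$.
3. If $1<w<q$, $w\mid q$, and $n\ge C\rho q/w$, then $R_{n,\rho}(\mathbf c)<F(q,w,n,\rho)$.

*Proof.* A mixing sequence has full rate for large $n$, by Lemmas 4 and 6.

Since $N_{n,\rho}(\mathbf s,\tau)$ is nondecreasing in $\tau$, the rate may be computed along the multiples of $\tau_0$. A periodic sequence that is not mixing satisfies the hypothesis of Lemma 7 for all large $\tau$. This proves part 1.

If $w=1$, then for every $\mathbf s$ and $\tau$, some character is offered in at most $\tau/q$ of the first $\tau$ cycles. Lemma 7 is uniform in $\mathbf s$, so part 2 follows. Part 3 follows from part 1, Claim 1, and Theorem 2. ∎

### B. The Threshold Row Length

We begin with the lower bound.

**Lemma 8.** If $n<\mu\rho$, then $F(q,w,n,\rho)<\rho\log_2q$.

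*Proof.* Any $g$ cycles offer at most $gw$ characters. So in any sequence, and from any cycle, the wait for a uniform character stochastically dominates the wait in $\mathbf c$.

Choose $\rho'$ with $n/\mu<\rho'<\rho$. There are at most $(\tau+1)^nq^{\rho'\tau}$ synthesizable tuples of total length at most $\rho'\tau$. Every other tuple contains a word of length at least $\rho'\tau/n$. Since $\mu\rho'/n>1$, Hoeffding's inequality shows that only an exponentially small fraction of the words of such a length fit into $\tau$ cycles. This bound is uniform in $\mathbf s$. Summing over the vectors of lengths proves the lemma. ∎

To match this bound, we let most strands, the *runners*, advance at almost their maximal speed. A few other strands, the *fillers*, take the places that remain.

Let $2\le w<q$. Fix an integer $k>q$ and a multiple $D\ge12q$ of $2q$. Put
$$P=(k+1)D,\qquad\theta=(1-1/q)^{D/(4q)-2}.$$
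A *window* now means the set of cycles in $(t_0,t_0+P]$, where $t_0\ge0$ is a multiple of $D$.

**Lemma 9.** There are a mixing sequence $\mathbf s$ of period $qP$, a number $\nu\ge(k-1)/\mu$, and a randomized procedure with the following properties.

1. The procedure cuts an infinite random strand into blocks. The blocks, together with their auxiliary random choices, are independent and identically distributed.
2. It can place any block in any window, as a valid schedule for one strand under $\mathbf s$. Translating the window by $qP$ translates the placement.
3. For a cycle $t$, sum over all windows the probability that a random block placed there uses $t$. This sum is at most $\nu+(k+1)\theta$. If $t>P$, it is at least $\nu-(k+1)\theta$.

*Proof.* We first work with $\mathbf c$. Let $H=kD-2q$, and choose an offset $a$ uniformly from $\{0,\dots,D-1\}$. Starting after cycle $t_0+a$, place each letter as early as possible. Stop at the first letter placed at or after cycle $t_0+a+H$. The letters placed form the block, and the last one precedes cycle $t_0+P-q$.

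The block does not depend on $t_0$, because $q\mid t_0$. Its length is a stopping time, which gives property 1. By Wald's identity, its mean length is at least $H/\mu$. Define $\nu$ by writing this mean as $\nu D$. Then $\nu\ge(k-1)/\mu$.

Let $u(g)$ be the probability that cycle $t_0+a+g$ is used. This does not depend on $t_0$ or $a$, and $\sum_gu(g)=\nu D$. As the window and the offset vary, $t_0+a$ takes each nonnegative integer value once. So the sum in property 3 equals $\nu$ for $t>P$, and is at most $\nu$ otherwise. If $w\nmid q$, we take $\mathbf s=\mathbf c$ and are done by Claim 1.

*The case $q=mw$.* Choose $z_j\in c_j$ for $j=1,\dots,m$, and put $z_{m+1}=z_1$. For every $i\ge0$, let $j\in\{1,\dots,m\}$ be congruent to $i$ modulo $m$. In cycle $iP+D/2+j$, whose symbol is $c_j$, replace $z_j$ by $z_{j+1}$. Call the resulting sequence $\mathbf s$.

Its period divides $qP$, and all characters still occur equally often. Since $w\ge2$, the modified symbols connect the sets $c_1,\dots,c_m$. So $\mathbf s$ is mixing by Claim 1.

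Each window contains exactly one modified cycle $t^*$, and we must not place the missing character $z_j$ there. Condition on $a\bmod m$, and on which of $c_1,\dots,c_m$ contains each letter of the block. The offset is still uniform in its residue class. Independently of it, the letters are independent and uniform in their sets. Changing the offset within its class only translates the placement.

Let $Y$ be the set of offsets in this class that put a letter on $t^*$. Call such an offset *illegal* if that letter is $z_j$. Different offsets in $Y$ put different letters of the block on $t^*$. Thus they are illegal independently, with equal probabilities.

If $a$ is illegal and $Y$ contains a legal offset, replace $a$ by a uniformly chosen legal offset from $Y$. By symmetry among the elements of $Y$, the resulting offset is again uniform in its class. The distribution of the set of cycles used is therefore unchanged.

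If $a\in Y$ and every offset in $Y$ is illegal, postpone the offending letter and all later ones by $m$ cycles. This placement is valid and stays inside the window. Each cycle lies in at most $k+1$ windows, so it remains to show that this case has probability at most $\theta$.

For this, condition only on $a\bmod m$. Since $t^*-t_0\equiv D/2+j\pmod D$, the set
$$(t^*-t_0-D,\ t^*-t_0]\cap[1,H]$$
contains at least $D/2-3q\ge D/4$ consecutive integers. Suppose that a letter of $c_j\setminus\{z_j\}$ is placed at a relative time $g$ in this set. Then $t^*-t_0-g$ is a legal offset in $Y$. The first letter placed in this set is followed there by at least $D/(4q)-2$ further letters, which are independent and uniform. The probability that they all miss $c_j\setminus\{z_j\}$ is at most $\theta$. ∎

**Theorem 4.** For all $2\le w\le q$ and $\rho\ge1$,
$$\frac{\rho q}{2w}\le\mu\rho\le n^*(q,w,\rho)\le\Big\lceil\frac{C\rho q}w\Big\rceil.$$
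For fixed $2\le w\le q$,
$$\lim_{\rho\to\infty}\frac{n^*(q,w,\rho)}\rho=\mu.$$

*Proof.* The inequalities follow from Lemma 8 and Theorem 2. If $w=q$, then $\mu=1$ and $n^*=\rho$. So let $w<q$, fix $k>q$, and use Lemma 9. Note that $\nu\ge1$. Put
$$\delta=\frac1{4q^2P},\qquad\eta=\frac1{kqP},\qquad\gamma=\frac{\delta\eta}{15}.$$
As $D$ grows, $\theta$ decreases exponentially, while $1/\gamma$ grows polynomially. Fix $D$ so that $(k+1)\theta\le\gamma$, and fix an integer $G\ge32(k+1)/\gamma$. From now on only $\rho$ grows.

*The runners.* A *team* consists of $k+1$ infinite random strands. In stage $t$, its member $i\in\{0,\dots,k\}$ is given the window with $t_0=(t-1)P+iD$. Over all stages, a team is given every window once. A cycle receives letters from at most two stages.

Form $G$ groups, each of
$$g=\Big\lfloor\frac{(1-\eta)\rho}{G\nu}\Big\rfloor$$
teams. A *group block* consists of one block from each strand of a group. Call it good if, in whichever stage it is placed, the load it puts on every cycle is within $\gamma g$ of the expected load.

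By periodicity, this amounts to a fixed finite number of conditions. Each concerns a sum of $g$ independent bounded variables. For large $\rho$, a group block is therefore bad with probability at most $1/(32G^3)$.

Fix a time horizon $\tau$, and apply Lemma 1 to the groups, with $K=1$ and more than $\tau$ stages. With probability at least $3/4$, there is a timetable in which at most 16 groups per stage pause or read a bad group block. In one stage, a group puts between $0$ and $g(k+1)$ letters on a cycle. So the load of each cycle in $(P,\tau]$ differs from $Gg\nu$ by at most
$$Gg(k+1)\theta+2Gg\gamma+32g(k+1)\le4\gamma Gg\le4\gamma\rho.$$
The upper bound on the load also holds in the first $P$ cycles.

For large $\rho$, the value $Gg\nu$ is within $\gamma\rho$ of $(1-\eta)\rho$. Hence the runners obey the row constraint, and each cycle $t\in(P,\tau]$ has
$$r_t=(1\pm\delta/3)\eta\rho$$
free places.

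*The fillers.* Take $n_0=\lceil6\rho/k\rceil$ further random strands. For large $\rho$, Theorem 1 applies to them with single characters as classes, tolerance $\delta$, and $K=1$. Take them long enough for the central part of the interleaving to contain $\rho\tau$ letters.

Consider any full period of $qP$ cycles, other than the first, within the horizon. Its number $Q$ of free places is $(1\pm\delta/3)\rho/k$, which lies in $[n_0/8,n_0/4]$. Also, $r_t\ge(1-\delta)Q/(qP)$ for each of its cycles. The next $Q$ letters of the interleaving are $\delta$-balanced and come from distinct strands. By Lemma 4, they fill these places exactly.

The letters removed from the start of the interleaving are synthesized beforehand, one per period. This postpones the schedule by a whole number of periods, bounded independently of $\tau$.

*Counting.* With probability at least $1/2$, the runners and fillers thus have prefixes of total length at least $\rho\tau-C_2$ that can be synthesized in $\tau$ cycles. Here $C_2$ does not depend on $\tau$. A given tuple of at least this total length occurs as the tuple of prefixes with probability at most $q^{-(\rho\tau-C_2)}$. So there are at least $\frac12q^{\rho\tau-C_2}$ synthesizable tuples, and the row has full rate.

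The number of strands used is
$$Gg(k+1)+n_0\le\Big(\mu\,\frac{k+1}{k-1}+\frac6k\Big)\rho+1.$$
Letting $\rho\to\infty$ and then $k\to\infty$ completes the proof. ∎

## VI. Conclusion and Future Work

We showed that a row of some fixed length attains the rate $\rho\log_2q$ if and only if $w\ge2$. In that case $\Theta(\rho q/w)$ strands are necessary and sufficient, and for fixed $q$ and $w$ the threshold is asymptotic to $\mu\rho$ as $\rho\to\infty$. For $n\ge C\rho q/w$, the expected number of extra cycles for random strands is bounded independently of their length.

Several questions remain open. Our constant $C$ is large, and we have not optimized the term $3n^8$. For DNA with one advancing strand per row, the exact values of $n^*(4,2,1)$ and $n^*(4,3,1)$ are unknown. The code of Corollary 1 is nonexplicit, and an efficient encoder with constant redundancy would be useful. Finally, our schedules use the entire strands, and we do not know how much look-ahead full rate requires.
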